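# Cold Sampling Is Optimal: Tight Query Bounds for Hidden-Dimension Inference in a Gaussian Cone Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellis et al. showed that the hidden dimension of an LLM can be estimated from an API that returns only a sampled token and its log-probability. Their attack samples at high temperature until a *common set* of tokens has appeared under many prompts. For dimension at most $d$ and vocabulary size $V$, their analysis uses about $dV$ calls.

We determine how far this cost can be lowered in a random model of the output layer, with $d=V^\alpha$ and $V\to\infty$. Embeddings are Gaussian, and hidden states are independent Gaussians with a known cosine $\gamma$ to their mean. Their covariance is unknown, has no dominant direction, and may be arbitrarily ill-conditioned. If the attacker may choose the temperature, the optimal number of calls is
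$$d^{1+\gamma}V^{1-\gamma+o(1)}.$$
An attack that uses one low temperature and one convex program attains this bound. No adaptive choice of prompts and temperatures does better over all such covariances. We also find the optimal exponent under a temperature floor, and the exponent for collecting a common set. Common sets are always polynomially more expensive. When $\gamma^2\le\alpha$, they need $dV^{1-o(1)}$ calls under any temperature, prompt search and pruning rule.

## 1 Introduction

How many API calls does a provider gain by removing logit bias? With that feature, an attacker can read any chosen logit, and $O(d^2)$ logits reveal the hidden dimension [1, 2]. Without it, the model decides which logits are shown. The attacker controls only the prompt and the temperature.

The NightVision attack of Ellis et al. [3] works in this restricted setting. It flattens the next-token distribution, waits for a fully observed submatrix of log-probabilities, and estimates its rank. For uniform distributions, their analysis gives $O(dV\log d)$ calls. They leave open how much of the overhead is inherent and how much better prompting or a different attack could remove.

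We answer this question in a model that includes one well-documented feature of LLMs: hidden states share a common direction [4]. Some tokens are then likely under many prompts. High temperature erases this preference, while low temperature lets the attacker use it.

**Contributions.** Our results hold in the Gaussian cone model of Section 2, up to factors $V^{o(1)}$.

*(1) Algorithmic:* We introduce ColdRead, which recovers the hidden dimension exactly from $d^2(V/d)^{1-\gamma}$ calls when temperature is unrestricted. It uses no prompt search and no common set.

*(2) Lower bound:* With fewer calls, no attack can recover the dimension for every covariance in the model, even with adaptive temperatures and exact log-probabilities. The upper and lower bounds continue to match when the provider imposes a temperature floor.

*(3) Limits of common sets:* We determine the cost of collecting a common set and show that it is polynomially above the optimum. The lower bound holds even if the attacker knows all the weights.

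## 2 Technical Preliminaries

**The Gaussian Cone Model.** Fix $\alpha,\gamma\in(0,1)$ and $\kappa>1$. Let $d=\lfloor V^\alpha\rfloor$ and $\bar\gamma=\sqrt{1-\gamma^2}$. The true hidden dimension is $d^\star=r+1\le d$.

Token $v$ has output embedding $(g_v,w_v)\sim N(0,I_{r+1})$. Prompt $q$ has hidden state $(\gamma,\bar\gamma S\xi_q)$, where $\xi_q\sim N(0,I_r)$. All these vectors are independent. The logits are
$$z_{qv}=\gamma g_v+\bar\gamma x_{qv},\qquad x_{qv}=\xi_q^\top Sw_v .$$
We call $g_v$ the *popularity* of $v$. The unknown $r\times r$ matrix $S$ is *admissible* if it is diagonal and positive definite with
$$\operatorname{tr}S^2=1,\qquad \|S\|^2\le\kappa/d .$$
Hidden states then have norm about $1$ and cosine about $\gamma$ with their mean. Admissibility forces $r\ge r_0:=\lceil d/\kappa\rceil$, but the smallest entries of $S$ may be arbitrarily small. The number of available prompts is between $V$ and $V^{O(1)}$, as for strings of bounded length.

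**Threat Model.** We use the log-probability interface of [3], without timing. A call specifies a prompt $q$ and a rational inverse temperature $\beta>0$. It returns a token $v$ drawn from $\operatorname{softmax}(\beta z_q)$ and the exact value
$$y=\beta z_{qv}-\Lambda_q(\beta),\qquad \Lambda_q(\beta)=\ln\textstyle\sum_{v'}e^{\beta z_{qv'}} .$$
Attacks may be randomized and adaptive. They know $V,d,\gamma,\kappa$ and the logit scale, which we have normalized to one.

Put $\lambda=\sqrt{2\ln(V/d)}$. The provider enforces $\beta\le\theta\lambda$ for a fixed, known $\theta\in(0,\infty]$. The case $\theta=\infty$ means that there is no temperature floor.

**Exponents.** Define
$$\psi(t)=\max_{0\le s\le\theta}(2st-s^2),$$
$$G=\max_{a,b\ge0,\ a^2+b^2\le1}\big[\psi(\gamma a+\bar\gamma b)-b^2\big],\qquad G_{\rm cs}=\psi\Big(\gamma-\bar\gamma\sqrt{\tfrac{\alpha}{1-\alpha}}\Big).$$
Our bounds are $T^\star=dV(d/V)^{G}$ and $T_{\rm cs}=dV(d/V)^{G_{\rm cs}}$. We write $\bar\Phi$ for the standard Gaussian upper tail, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm.

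## 3 Related Work

Carlini et al. [1] and Finlayson et al. [2] recover the hidden dimension using logit bias. Ellis et al. [3], the closest work to ours, remove that requirement and give sufficient conditions for forming a common set. Finlayson et al. [5] recover the column space of the output layer from full token rankings, for Gaussian hidden states and as the number of rankings tends to infinity. Table 1 compares the bounds for log-probability interfaces.

*Table 1: Calls used to infer the hidden dimension. The last row omits $V^{o(1)}$.*

| Work | Access | Setting | Calls | Matching lower bound |
|---|---|---|---|---|
| [1, 2] | logit bias | full-rank output layer | $O(d^2)$ | |
| [3] | single log-probability | uniform outputs | $O(dV\log d)$ | |
| **ColdRead** | single log-probability | cone model, $\theta=\infty$ | $d^{1+\gamma}V^{1-\gamma}$ | ✓ |

Our lower bound builds on several known ideas. Liu, Evans and Xiong [6] observe that the $j$-th most likely token has probability at most $1/j$ at every temperature, and Lemma 3(a) adapts this observation. The link between low-degree vertices and unconstrained matrix entries comes from algebraic matrix completion [7, 8]. Balcan et al. [9] use a tiny perturbation of a low-rank matrix as a hard instance for rank testing. Our setting adds two difficulties: the attacker adaptively biases which entries are seen, and every log-probability depends on all tokens through $\Lambda_q$.

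Our attack ends with nuclear-norm minimization [10], which we analyze by a variant of Gross's golfing scheme [11]. Liu et al. [12] study completion from thresholded entries for positive semidefinite matrices, typically with a constant fraction observed. We observe a polynomially small fraction, so we prove the statement we need in Appendix B.

## 4 ColdRead: Algorithm and Analysis

Choose $a,b>0$ with $a^2+b^2<1$. About $n\approx V(d/V)^{a^2}$ tokens have popularity above $a\lambda$. Under each prompt, more than $d$ of them also have $x_{qv}\ge b\lambda$. These tokens have large logits, so cold sampling finds them quickly. Using $n$ prompts gives a square matrix with more than $d$ observed entries in each row and column. This suffices to recover its rank.

**Output Collection.** Split the vocabulary into halves $\mathcal V_0,\mathcal V_1$, and set
$$t=(\gamma a+\bar\gamma b)\lambda,\qquad n=\lceil|\mathcal V_1|\bar\Phi(a\lambda)\rceil,\qquad \beta=\lfloor\min(\theta\lambda,t-1)\rfloor .$$
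Take any $2n$ prompts. Sample each at inverse temperature $\beta$ until $N=\lceil Ve^{\beta^2/2-\beta(t-1)}\ln^3V\rceil$ distinct tokens have appeared.

### 4.1 Phase 1: Finding Popular Tokens

For each of the first $n$ prompts, find the $\lceil|\mathcal V_0|\bar\Phi(t)\rceil$-th largest observed log-probability in $\mathcal V_0$. Every token of $\mathcal V_1$ observed above this cutoff receives a vote. Keep the tokens with at least $n\bar\Phi(b\lambda)$ votes.

### 4.2 Phase 2: Recovering the Rank

Form the matrix indexed by the other $n$ prompts and the kept tokens. Solve
$$\min_{\hat X,\,o,\,o'}\|\hat X\|_*\quad\text{subject to}\quad \hat X_{qv}+o_q+o'_v=\frac{y_{qv}}{\beta\bar\gamma}\ \text{ for all observed }(q,v).\tag{1}$$
The offsets absorb the popularities and the normalizing constants. Center the rows and columns of $\hat X$, and return its rank plus one.

### 4.3 Theoretical Analysis: Sample Complexity of ColdRead

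**Theorem 1 (Upper bound).** *For every $\varepsilon>0$ there are $a,b$ such that, for every admissible $S$, with probability $1-o(1)$ ColdRead makes at most $V^\varepsilon T^\star$ calls and returns $d^\star$. If a lower bound $\sigma$ on the diagonal of $S$ is known, then $O(\log(V/\sigma))$ bits per log-probability and time polynomial in $V$ and $\log(1/\sigma)$ suffice.*

(Proof in Appendix A.2.)

## 5 Results on Optimality

### 5.1 A Lower Bound for All Attacks

Let $S_0=I_{r_0}/\sqrt{r_0}$ be the isotropic model, which has hidden dimension $r_0+1$.

**Theorem 2 (Lower bound).** *Fix $\varepsilon>0$. For every attack making at most $V^{-\varepsilon}T^\star$ calls, there is an admissible $S$ with $d^\star=d$ such that the attack's estimates under $S$ and under $S_0$ have total variation distance $o(1)$.*

(Proof in Appendix A.3.) For $\kappa=2$, this rules out even the 30% relative error used for the cost comparison in [3].

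The proof studies the *observation graph*, which joins each prompt to the tokens sampled under it. Below the budget $T^\star$, this graph has no subgraph of minimum degree $r_0/4$. In that case the observed logits and normalizing constants can all be varied independently within the smaller model, so they cannot reveal weak additional directions.

### 5.2 The Cost of a Common Set

A *common set of size $m$* consists of $m$ prompts and $m$ tokens with all $m^2$ pairs observed. Spectral recovery as in [3] needs $m\ge r_0$.

**Theorem 3 (Common sets).** *Fix $\varepsilon>0$ and let $S$ be admissible. An attack making at most $V^{-\varepsilon}T_{\rm cs}$ calls collects a common set of size $r_0$ with probability $o(1)$, even if it knows every embedding and hidden state. Conversely, $V^\varepsilon T_{\rm cs}$ calls suffice to collect one of size $d$ with probability $1-o(1)$.*

(Proof in Appendix A.4.) The lower bound covers every prompt search and every pruning rule.

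### 5.3 Interpretation of the Bounds

**Without a floor, $G=\gamma$.** We have $\psi(t)\le t^2$, with equality for $0\le t\le\theta$. The quadratic form $(\gamma a+\bar\gamma b)^2-b^2$ has matrix
$$\gamma\begin{pmatrix}\gamma&\bar\gamma\\ \bar\gamma&-\gamma\end{pmatrix}.$$
Its top eigenvalue is $\gamma$, attained at $a^2=(1+\gamma)/2$ and $b^2=(1-\gamma)/2$, where $\gamma a+\bar\gamma b=a$. Hence $T^\star=d^{1+\gamma}V^{1-\gamma}$ whenever $\theta^2\ge(1+\gamma)/2$. ColdRead then uses $\beta\approx\sqrt{(1+\gamma)\ln(V/d)}$.

**A temperature floor is an effective defense in this model.** Since $G\le2\theta$, any attack confined to $\beta=o(\lambda)$ needs $dV^{1-o(1)}$ calls. The bound of [3] is thus essentially optimal for flat distributions, but flattening is the most expensive choice available to the attacker.

**Common sets are always polynomially suboptimal.** The function $\psi$ vanishes for $t\le0$ and increases strictly for $t>0$, so $G_{\rm cs}<\psi(\gamma)\le G$. Moreover, $G_{\rm cs}=0$ exactly when $\gamma^2\le\alpha$. A common set must wait for the *smallest* logits in its submatrix, whereas ColdRead needs only the largest.

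*Table 2: Exponent of $V$ in the number of calls, for $\alpha=0.7$ and $\theta=\infty$. Logit bias gives $1.4$.*

| $\gamma$ | 0.5 | 0.8 | 0.95 |
|---|---|---|---|
| Cheapest common set | 1.700 | 1.700 | 1.633 |
| Optimal attack | 1.550 | 1.460 | 1.415 |

## 6 Conclusion, Limitations, and Future Work

In the Gaussian cone model with unrestricted temperature, hidden-dimension inference without logit bias costs a factor $(V/d)^{1-\gamma+o(1)}$ more than the $d^2$ calls that suffice with it. Common-set prompting cannot reach this cost.

The results have three limitations. First, they are asymptotic. The $V^{o(1)}$ factors may be large at current vocabulary sizes, and we have run no experiments. Second, real hidden states are not independent Gaussians, and an attacker may be able to exploit relations between prompts that $\gamma$ does not capture. Third, the larger model in Theorem 2 has weak additional directions, whose strength depends on the attack. The theorem therefore does not cover attacks that are promised a well-conditioned $S$. The optimal exponent under that promise is left open here.

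## Appendix A: Proofs

### A.1 Common Estimates

An event holds *overwhelmingly* if it fails with probability $V^{-\omega(1)}$, uniformly in $S$ and in any indices. We write $X\prec Y$ if $X\le V^\varepsilon Y$ holds overwhelmingly for every fixed $\varepsilon>0$. Both notions survive union bounds of polynomial size.

By Gaussian concentration and union bounds, overwhelmingly $|g_v|,|x_{qv}|\le\ln V$ for all $q,v$, and each of the families $(\xi_q)$ and $(w_v)$ is *regular*:

- **(R1)** Distinct members $y,y'$ satisfy $|\|Sy\|^2-1|\le d^{-0.4}$ and $|\langle Sy,Sy'\rangle|\le d^{-0.4}$.
- **(R2)** Any $m$ members form a matrix of norm at most $\sqrt{m+d}\,\ln V$.

Given a regular $\xi_q$, the logits $z_{qv}$ are i.i.d. centered Gaussians of variance $1+O(d^{-0.4})$. Let $s=\lceil d^{1/3}\rceil$.

**Lemma 1 (Few large entries).** *Let $y_1,\dots,y_m$ satisfy (R1), let $\xi$ be standard Gaussian, and let $0<u\le\ln V$. With probability at least $1-3^{-s}$, at most $s+6me^{-u^2/2}$ indices have $\xi^\top Sy_i\ge u$.*

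*Proof.* The sum of any $s$ of these variables has variance at most $s(1+sd^{-0.4})$. Since $u^2sd^{-0.4}=o(1)$, they are all at least $u$ with probability at most $(2e^{-u^2/2})^s$. The expected number of such ordered $s$-tuples is therefore at most $(2me^{-u^2/2})^s$. If the conclusion fails, there are at least $(6me^{-u^2/2})^s$ of them. Apply Markov's inequality. ∎

**Lemma 2 (Cold sampling).** *Let $\beta\le u\le\lambda$ with $\beta=\Theta(\lambda)$. Sample each of $m$ fixed prompts until $N=\lceil Ve^{\beta^2/2-\beta u}\ln^3V\rceil$ distinct tokens have appeared. With probability $1-o(1)$, every pair with $z_{qv}\ge u$ is observed and at most $mNV^{o(1)}$ calls are made.*

*Proof.* Condition on a regular $\xi_q$. Generate its samples from independent Poisson processes, with token $v$ arriving at rate $e^{\beta z_{qv}}$. The number of distinct tokens seen by a fixed time is then binomial. Note that $N\ge d$.

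By time $s_1=e^{-\beta u}\ln^2V$, overwhelmingly every token with $z_{qv}\ge u$ has arrived. The expected number of arrivals by then is $(1+o(1))s_1Ve^{\beta^2/2}=o(N)$. So overwhelmingly sampling has not yet stopped.

By time $s_2=e^{2\beta}s_1$, each token with $z_{qv}\ge\beta-2$ has arrived with probability at least $\frac12e^{\beta^2-\beta u}$. The expected number of such tokens is $\Omega(Ve^{-\beta^2/2+2\beta}/\beta)$. The expected number of distinct arrivals is thus $\omega(N)$, so overwhelmingly sampling has stopped. The expected number of all arrivals by time $s_2$ is at most $e^{2\beta}N=NV^{o(1)}$. Sum over prompts and apply Markov's inequality. ∎

### A.2 Proof of Theorem 1

Call a matrix *additive* if its entries have the form $o_q+o'_v$. Let $X^\circ$ denote $X$ with its rows and columns centered. Appendix B proves the following.

**Proposition 1.** *Fix $c>0$. Let $n,n'\le V$, $n/2\le n'\le2n$ and $u\ge1$, and suppose $k:=ne^{-u^2/2}\ge dV^{2c}$. Let $X=(\xi_q^\top Sw_v)$ be $n\times n'$, with $S$ admissible. Suppose the $\xi_q$ and all but at most $nV^{-c}$ of the $w_v$ are independent standard Gaussians. The remaining "extra" $w_v$ are selected, independently of these, from a pool of at most $V$ further independent standard Gaussians.*

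*Let $\Omega=\{(q,v):X_{qv}\ge u\}$. Overwhelmingly, the following holds for all $\nu\ge0$ and all $\hat X$. If $\hat X-X$ is entrywise within $\nu$ of an additive matrix on $\Omega$, and $\|\hat X\|_*\le\|X^\circ\|_*+\nu$, then $\|\hat X^\circ-X^\circ\|_F\le V^4\nu$.*

*Step 1: Cost.* By Lemma 2, every pair with $z_{qv}\ge t-1$ is observed, and the number of calls is at most
$$nNV^{o(1)}=dV^{1+o(1)}(V/d)^{1-a^2-\psi(\gamma a+\bar\gamma b)} .$$
Since $\psi$ is nondecreasing, the maximum defining $G$ is attained on $a^2+b^2=1$. Take $(a,b)$ in the open quarter disc, close enough to a maximizer. The cost is then at most $V^\varepsilon T^\star$.

*Step 2: The kept tokens.* Put $\delta=d^{-1/3}$. Moving a threshold of order $\lambda$ by $\delta/2$ changes its Gaussian tail by a relative amount at least $\delta$. A binomial variable with mean $\Omega(d)$ overwhelmingly has relative deviation $o(\delta)$.

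We have $|\mathcal V_0|\bar\Phi(t)\ge d$. Applying these facts to each prompt shows that its cutoff, measured in logits, lies in $[t-\delta,t+\delta]$. The votes therefore equal those computed from the full logit matrix.

Given a token's embedding, its logits over prompts are i.i.d. $N(\gamma g_v,\bar\gamma^2\|Sw_v\|^2)$. Also $n\bar\Phi(b\lambda)\ge d$. Apply the same facts at the thresholds $t\pm\delta$. Overwhelmingly, $v\in\mathcal V_1$ is kept if $g_v\ge a\lambda+2\delta/\gamma$ and is discarded if $g_v\le a\lambda-2\delta/\gamma$. The first group has $(1+o(1))n$ tokens, and $\prec\delta n$ tokens lie between the two thresholds.

*Step 3: Completion.* Condition on all popularities. Whether an in-between token is kept under the full-logit vote depends only on its own embedding, the embeddings of $\mathcal V_0$, and the first $n$ prompts. The kept in-between tokens therefore qualify as extra columns. Proposition 1 applies with $u=b\lambda$ and a small $c>0$, because $k=dV^{-o(1)}(V/d)^{1-a^2-b^2}$.

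Every pair in $\Omega$ has $z_{qv}\ge t-2\delta$ and is observed. The matrix $X^\circ$ is feasible for (1). Taking $\nu=0$ gives $\hat X^\circ=X^\circ$, which has rank $r$.

*Step 4: Precision.* With probability $1-o(1)$, no two logits of a Phase 1 prompt are within $V^{-9}$. Errors of size $\nu=\sigma V^{-10}$ then leave the votes unchanged. Given the log-probabilities to accuracy $\nu/4$, relax the constraints of (1) by $\nu/2$ and solve it to accuracy $\nu/4$ by the ellipsoid method. The nonzero singular values of $X^\circ$ are at least $\sigma\sqrt{nn'}/2$, by (B.1) below. By Proposition 1, exactly $r$ singular values of $\hat X^\circ$ exceed $\sigma$. ∎

### A.3 Proof of Theorem 2

**Lemma 3 (Uniform estimates).** *Let $S$ be admissible, and fix an attack that may know the whole model. Each of the following holds overwhelmingly.*

*(a) There is a constant $t_0>1$ with this property. If $z_{qv}\le t\lambda$ and $t\le t_0$, then any allowed call to $q$ returns $v$ with probability at most $V^{-1+o(1)}(V/d)^{\psi(t)}$.*

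*(b) Suppose that, given regular $(w_v)$ and a token set $K$, prompts are "bad for $K$" independently, each with probability at most $\exp(-d^{\Omega(1)})$. Then every nonempty $K$ has fewer than $|K|/2$ bad prompts. The same holds with prompts and tokens exchanged.*

*(c) Let $\mathcal P$ be a set of pairs determined by the model, each returned with probability at most $p$ by any allowed call. For all $m\ge1$, all integers $n\le V^2$, all sets $R$ of at most $m$ prompts that receive at most $n$ calls each, and all sets $K$ of at most $m$ tokens, the set $F=\mathcal P\cap(R\times K)$ contains at most $2np|F|+m\ln^2V$ observed pairs.*

*Proof.* (a) Choose $t_0>1$ with $(V/d)^{t_0^2}\le V/\sqrt d$. By Chernoff bounds at integer thresholds, every prompt has at least $V^{1-o(1)}e^{-u^2/2}$ logits above $u$, for all $0\le u\le t_0\lambda$. The probability of $v$ is therefore at most
$$V^{-1+o(1)}\exp\big(\beta(t\lambda-u)+u^2/2\big).$$
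Take $u=\lambda\min(t_+,\theta)$. If $t\le\theta$, the first term in the exponent is nonpositive. Otherwise use $\beta\le\theta\lambda$. In both cases the exponent is at most $\psi(t)\lambda^2/2$.

(b) The failure probability is at most $\sum_{m\ge1}V^m\big(V^{O(1)}e^{-d^{\Omega(1)}}\big)^{m/2}$.

(c) Condition on the model and fix $R,K,n$. Let $H$ count the calls that are among the first $n$ to their prompt and return a pair in $F$. The conditional probabilities of these events sum to at most $np|F|$ along every history, so $\mathbb E\,2^H\le e^{np|F|}$. Hence $H>2np|F|+m\ln^2V$ has probability at most $2^{-m\ln^2V}$. Sum over the $V^{O(m)}$ choices of $R,K,n$, and then over $m$. ∎

**Lemma 4 (No dense subgraph).** *After $T\le V^{-\varepsilon}T^\star$ calls, the observation graph overwhelmingly has no subgraph of minimum degree at least $r_0/4$.*

*Proof.* Suppose it has one.

*Step 1: Pass to edges of one type.* Give an edge $(q,v)$ the type $(i,j,n)$. Here $i=\lfloor g_v\rfloor_+$, $j=\lfloor x_{qv}\rfloor_+$, and $n$ is the number of calls to $q$ rounded up to a power of two. There are $O(\ln^3V)$ types. So the edges of some type contain a subgraph of minimum degree at least $k=d/\ln^4V$.

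Let $R$ and $K$ be its prompts and tokens. Then $n|R|\le2T$. Put $a=i/\lambda$ and $b=j/\lambda$, and let $\mathcal P$ consist of all pairs, observed or not, with these values of $i$ and $j$.

*Step 2: Constrain the type.* Given $\xi_q$, the variables $g_v$ and $x_{qv}$ are all independent. So every prompt lies in $\prec1+Ve^{-(i^2+j^2)/2}$ pairs of $\mathcal P$. Some prompt lies in at least $k$, which gives $a^2+b^2\le1+o(1)$.

Pairs in $\mathcal P$ have $z_{qv}\le(\gamma a+\bar\gamma b)\lambda+2$. By Lemma 3(a), their sampling probabilities are at most
$$p=V^{-1+o(1)}(V/d)^{\psi(\gamma a+\bar\gamma b)} .$$

*Step 3: Count the available pairs.* Call a prompt bad for $K$ if $\lfloor x_{qv}\rfloor_+=j$ for more than $s+6|K|e^{-j^2/2}$ tokens $v\in K$. Define tokens bad for $R$ symmetrically. Nothing is bad when $j=0$. For $j\ge1$, Lemma 1 lets us apply Lemma 3(b).

Let $m=\max(|R|,|K|)$. Fewer than half the vertices on the larger side are bad. Delete them, and let $F$ be the pairs of $\mathcal P$ on the remaining vertices. Then
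$$|F|\le ms+6m|R|e^{-j^2/2},$$
and at least $mk/2$ pairs of $F$ are observed.

*Step 4: Count the calls.* The number of observed pairs is also at most $|F|$. With Lemma 3(c), this gives
$$\frac{mk}2\le2\min(1,np)|F|+m\ln^2V\le m\big(2s+\ln^2V+24\,Tp\,e^{-j^2/2}\big).$$
Since $2s+\ln^2V=o(k)$,
$$T\ge\frac{ke^{j^2/2}}{96p}=dV^{1-o(1)}(V/d)^{b^2-\psi(\gamma a+\bar\gamma b)}\ge V^{-o(1)}T^\star .$$
This contradicts the budget. ∎

A *pattern* is a sequence of at most $T$ triples (prompt, inverse temperature, token). Call it *sparse* if its observation graph has no subgraph of minimum degree at least $r_0/4$. Let $n_q$ be its number of calls to $q$. Call $q$ *heavy* if $n_q>V/10$, and *light* if $1\le n_q\le V/10$.

Associate with the pattern a map $\Psi$ of the model's Gaussian variables. It lists, without repetition:

- all logits of heavy prompts;
- the observed logits of light prompts;
- $\Lambda_q(\beta)$, for each light $q$ and each $\beta$ used with it.

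Every log-probability in the pattern is a fixed function of $\Psi$.

**Lemma 5 (Sparse patterns are unconstrained).** *If $T=o(dV)$ and the pattern is sparse, then under $S_0$ the differential of $\Psi$ is surjective almost everywhere.*

*Proof.* The map is real analytic, so it suffices to find one point of surjectivity. We choose a point where each normalizing constant behaves like one additional observed logit.

*Step 1: Assign the additional entries.* Identify the tokens with $1,\dots,V$. Give each light $q$ an interval $I_q$ of $2n_q$ tokens. Place these intervals from left to right, restarting whenever the next one does not fit. Each token lies in at most $1+3T/V$ intervals.

Let $u_q$ be the midpoint of $I_q$ plus $1/4$. The numbers $c_{qv}=2u_qv-v^2$ are distinct in $v$, and the $2n_q$ largest occur on $I_q$. If $q$ is used with $m_q$ distinct temperatures, let $E'_q$ be the $m_q$ tokens unobserved under $q$ with the largest $c_{qv}$. Then $E'_q\subseteq I_q$.

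Let $E^+$ be the observation graph together with all pairs of heavy prompts and all pairs $\{q\}\times E'_q$. Each token gains at most $1+13T/V=o(d)$ edges. In the original graph, any $m$ vertices span at most $mr_0/4$ edges. So every nonempty subgraph of $E^+$ has a vertex of degree at most $r_0/2+o(d)\le r_0-2$.

*Step 2: The entries of $E^+$ are independent.* Set
$$g_v=0,\qquad \xi_q=(2Lu_q,-L,\bar\xi_q),\qquad w_v=(v,v^2,\bar w_v),$$
with the vectors $\bar\xi_q,\bar w_v\in\mathbb R^{r_0-2}$ in general position. Differentiate only in these last vectors. The differentials $\mathrm dz_{qv}$ do not depend on $L$.

They are linearly independent on $E^+$. Otherwise, the support of a dependence would have a vertex of degree between $1$ and $r_0-2$. The coordinates of that vertex would give a dependence among the vectors of its neighbors, contradicting general position.

*Step 3: Let $L\to\infty$.* The differential $\mathrm d\Lambda_q(\beta)$ is a positive multiple of $\sum_ve^{\beta z_{qv}}\mathrm dz_{qv}$. Consider the matrix $(e^{\beta z_{qv}})$ with one row for each $\beta$ used with $q$ and one column for each unobserved token.

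Each term of each maximal minor has size
$$\exp\Big(\frac{\bar\gamma L}{\sqrt{r_0}}\sum_i\beta_ic_{qv_i}+O(1)\Big).$$
The $\beta_i$ are positive and distinct. By the rearrangement inequality, the sum has a unique maximizer, and that maximizer uses the columns $E'_q$. By Cramer's rule, the matrix has full rank for large $L$, and its row space converges to the coordinate subspace of $E'_q$.

Thus the coordinates of $\Psi$ have differentials $\sum C_{qv}\mathrm dz_{qv}$, where the coefficient arrays $C$ are linearly independent and their span converges to $\mathbb R^{E^+}$. By Step 2, the map $C\mapsto\sum C_{qv}\mathrm dz_{qv}$ is injective on that limit. It is therefore injective on the span for large $L$. ∎

*Proof of Theorem 2.* For small $\delta>0$, the matrix
$$S_\delta=\operatorname{diag}\Big(\sqrt{1-\delta^2}\,S_0,\ \tfrac{\delta}{\sqrt{d-1-r_0}}I_{d-1-r_0}\Big)$$
is admissible and has $d^\star=d$. At $\delta=0$ its logits are those of $S_0$. Fix $V$ and a sparse pattern $\pi$. The corresponding map $\Psi_\delta$ is smooth jointly in $\delta$ and the Gaussian variables.

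*Step 1: The law of $\Psi_\delta$ converges in total variation as $\delta\to0$.* This is a standard consequence of Lemma 5 (see [14]), and we include the argument. Near a point of surjectivity, append coordinates to make $\Psi_0$ a local diffeomorphism. On a small ball, the extended $\Psi_\delta$ is also a diffeomorphism for all small $\delta$.

Push the Gaussian measure on this ball forward by each extended map. The resulting measures have equal mass, and their densities converge pointwise on the limiting image. By Scheffé's lemma they converge in total variation. Dropping the appended coordinates preserves this. By Vitali's covering theorem, countably many disjoint such balls cover almost all of the space, which proves the claim.

*Step 2: Pass to the attack.* Given the model, the probability that the attack follows $\pi$ and outputs the integer $o$ is a product of two kinds of factors. Its own decision probabilities depend on the earlier answers. Each token probability is the exponential of the corresponding answer. So the product equals $f_{\pi,o}(\Psi_\delta)$ for a measurable function $f_{\pi,o}$ that takes values in $[0,1]$ and does not depend on $\delta$.

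By Step 1, $\mathbb P_\delta(\pi,o)\to\mathbb P_0(\pi,o)$ for every sparse $\pi$. There are countably many pairs $(\pi,o)$, so dominated convergence gives
$$\limsup_{\delta\to0}\sum_{\pi,o}\big(\mathbb P_0(\pi,o)-\mathbb P_\delta(\pi,o)\big)_+\le\mathbb P_0(\pi\text{ is not sparse}).$$
The right side is $o(1)$ by Lemma 4. Take $S=S_\delta$ with $\delta$ small enough. ∎

### A.4 Proof of Theorem 3

*Step 1: Every large submatrix has many small entries.* Fix a small $\rho>0$ and put $u=\sqrt{2(1-\rho)\ln d}$. Condition on regular $(w_v)$, and let $K$ be a set of $\lceil r_0/2\rceil$ tokens. Define
$$f(\xi)=\Big(\sum_{v\in K}(-u-\xi^\top Sw_v)_+^2\Big)^{1/2}.$$
By (R2) and admissibility, $f$ is $O(\ln V)$-Lipschitz. By (R1),
$$\mathbb Ef^2\ge\sum_{v\in K}\mathbb P(\xi^\top Sw_v\le-u-1)=d^{\rho-o(1)} .$$
Gaussian concentration gives $\mathbb P(f<d^{\rho/3})\le\exp(-d^{\rho/2})$. By Lemma 3(b), simultaneously for all such $K$, fewer than $r_0/2$ prompts have $f(\xi_q)<d^{\rho/3}$. Since $|x_{qv}|\le\ln V$, every other prompt has $x_{qv}\le-u$ for at least $d^{\rho/2}$ tokens of $K$.

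*Step 2: These entries are expensive to observe.* Suppose $T\le dV$ calls produce a common set of size $r_0$. Overwhelmingly only $o(d)$ tokens have $g_v>\lambda$, because $V\bar\Phi(\lambda)\le d/\lambda$. So the common set contains a set $K$ as above whose popularities are all at most $\lambda$.

Discard its exceptional prompts from Step 1 and those with more than $n=\lfloor4T/r_0\rfloor$ calls. At least $r_0/4$ prompts remain. Let $F$ be the pairs formed by these prompts and $K$ that have $x_{qv}\le-u$. Then $|F|\ge r_0d^{\rho/2}/4$, and all of $F$ is observed.

By Lemma 3(a), pairs with $g_v\le\lambda$ and $x_{qv}\le-u$ have sampling probability at most
$$p=V^{-1+o(1)}(V/d)^{\psi(\gamma-\bar\gamma u/\lambda)} .$$
Lemma 3(c) gives $|F|\le2np|F|+r_0\ln^2V$. Hence $np\ge1/3$ and $T\ge r_0/(12p)$. Finally, $u^2/\lambda^2\to(1-\rho)\alpha/(1-\alpha)$. For small enough $\rho$, this gives $T>V^{-\varepsilon}T_{\rm cs}$.

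*Step 3: The upper bound.* Take any $d$ prompts. Overwhelmingly at least $2d$ tokens have $g_v\ge\lambda-1$. Each has probability $o(1)$ of having $x_{qv}<-\sqrt{2\ln d}$ under one of these prompts. By Markov's inequality, with probability $1-o(1)$ at least $d$ tokens have all $d$ logits above
$$u'=\gamma(\lambda-1)-\bar\gamma\sqrt{2\ln d}.$$
If $\gamma^2>\alpha$, apply Lemma 2 with threshold $u'$ and $\beta=\lfloor\min(\theta\lambda,u')\rfloor$. The cost is $V^{o(1)}T_{\rm cs}$.

Otherwise $T_{\rm cs}=dV$, and we take $\beta=1$. With probability $1-o(1)$ all logits of these prompts are $O(\sqrt{\ln V})$. Then $V^{1+o(1)}$ calls per prompt reveal every token. ∎

## Appendix B: Proof of Proposition 1

We construct a dual certificate supported on $\Omega$. Golfing [11] draws fresh entries at every step. Here $\Omega$ is determined by $X$, so we draw fresh rows and columns instead.

Put $\eta=V^{-c}$, so that $\sqrt{d/k}\le\eta$. Condition on the extra columns. The family of all columns is overwhelmingly regular, since regularity passes to subfamilies.

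Divide the rows into $J$ nearly equal *blocks*, and do the same for the Gaussian columns. Here $J$ is a large constant depending on $c$. The extra columns form one further block.

*Step 1: Remove $S$ from the sign matrix.* Let $\mu_1,C_1$ be the sample mean and covariance of the $\xi_q$, and let $\mu_2,C_2$ be those of the $w_v$. Each block contributes $\prec\eta$ in norm to $\mu_i$ and to $C_i+\mu_i\mu_i^\top-I$. This follows from Gaussian concentration, and from (R2) for the extra block.

Write the centered data matrices as $\sqrt n\,Q_1C_1^{1/2}$ and $\sqrt{n'}\,Q_2C_2^{1/2}$. Let $OP$ be the polar decomposition of $C_1^{1/2}SC_2^{1/2}$. Then
$$X^\circ=\sqrt{nn'}\,Q_1C_1^{1/2}SC_2^{1/2}Q_2^\top .\tag{B.1}$$
Its *sign matrix*, obtained by setting the nonzero singular values to one, is $Z^\star=Q_1OQ_2^\top$.

The frame $Q_1$ is uniform in $\mathbf 1^\perp$ and independent of $\mu_1$, $C_1$ and $(w_v)$. Replacing $Q_1$ by $Q_1O$ therefore gives new vectors $\xi'_q$ that are again i.i.d. standard Gaussian and independent of $(w_v)$. They have the same sample mean and covariance.

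This replacement barely changes the entries. We have $\|OP-S\|\prec\eta\|S\|$ and
$$\|P-S\|\le\|P^2-S^2\|^{1/2}\prec\sqrt\eta\,\|S\|.$$
So $D=(I-O)C_1^{1/2}S$ satisfies $\|D\|\prec\sqrt{\eta/d}$, and $\|Dw_v\|\prec\sqrt\eta$. The change in entry $(q,v)$ is the $q$-th coordinate of $\sqrt n\,Q_1Dw_v$. Each row of $\sqrt n\,Q_1$ is rotation invariant, has norm $\prec\sqrt d$, and is independent of $Dw_v$. The change is therefore $\prec\sqrt\eta$.

From now on we write $\xi_q$ for $\xi'_q$. Then $\Omega$ contains every pair with $\xi_q^\top Sw_v\ge u+1$. Let $U$ have rows $(1,\xi_q)/\sqrt n$, and let $W$ have rows $\tilde w_v/\sqrt{n'}$, where $\tilde w_v=(1,w_v)$. The singular values of $U$ and $W$ lie in $[1/2,2]$, and
$$Z^\star=UMW^\top,\qquad M=[-\mu_1,\ I]^\top C_1^{-1/2}C_2^{-1/2}[-\mu_2,\ I].\tag{B.2}$$

For an $n\times n'$ matrix $\Delta$, put $\Gamma(\Delta)=(A,B)=(\Delta W,\Delta^\top U)$. Define two seminorms,
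$$|\Delta|_1=\|A\|+\|B\|+\sqrt{n/k}\,\big(\|A\|_{2,\infty}+\|B\|_{2,\infty}\big),\qquad|\Delta|_2=\|A\|_F+\|B\|_F,$$
where $\|\cdot\|_{2,\infty}$ is the largest row norm. Let $\Pi\Delta=(I-P_U)\Delta(I-P_W)$, where $P_U,P_W$ project onto the column spaces of $U,W$. Thus $\Gamma(\Delta)=0$ exactly when $\Pi\Delta=\Delta$.

*Step 2: Weights that imitate full observation.* Fix an integer $\ell\ge1+3/\alpha$, and let $\zeta\sim N(0,1)$. Let $p$ be the polynomial of degree at most $\ell$ such that $\int_{u+2}^{u+3}pf=\mathbb Ef(\zeta)$ for all polynomials $f$ of degree at most $\ell$. Expanding in the Legendre basis shows $|p|=O(u^\ell)$ on this interval. Define
$$\chi(x)=\sqrt{2\pi}\,e^{x^2/2}\,p(x)\,\mathbf 1\{u+2\le x\le u+3\}.$$
Under the Gaussian measure, $\chi-1$ is orthogonal to all polynomials of degree at most $\ell$. Since $u=O(\sqrt{\ln V})$, both $\sup|\chi|$ and $\mathbb E\chi(\zeta)^2$ are at most $V^{o(1)}n/k$.

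*Step 3: One sampling step.* Let $K$ be a Gaussian column block. Let $A$ be an $n\times(r+1)$ matrix, with rows $a_q$, that does not depend on the vectors in $K$. Let $W_K$ be $W$ with the rows outside $K$ set to zero. Put $e_q=S\xi_q/\|S\xi_q\|$ and
$$Z=\frac{n'}{|K|}AW_K^\top,\qquad Y_{qv}=\chi(\langle e_q,w_v\rangle)\,Z_{qv},\qquad L=\sqrt{n/k}\,\|A\|_{2,\infty}.$$
By (R1), $Y$ is supported on $\Omega$. We claim that
$$\|Y-Z\|+|Y-Z|_1\prec L,\qquad\|Z\|+|Z|_1\prec\|A\|+L,\tag{B.3}$$
$$\|YW-A\|_F+\|(Y-Z)^\top U\|_F\prec\eta\|A\|_F.\tag{B.4}$$
Condition on all vectors outside $K$. The columns $y_v$ of $Y-Z$, for $v\in K$, are then independent.

*Size bounds.* We have $|Z_{qv}|\prec\|a_q\|/\sqrt n$ and $|Y_{qv}|\prec\sqrt n\,\|a_q\|/k$. By Lemma 1, each row and column of $Y$ has $O(k)$ nonzero entries. By (R2), any $O(k)$ rows of $U$ or $W$ form a matrix of norm $\prec\sqrt{k/n}$. It follows that
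$$\|y_v\|\prec L,\qquad\|U^\top y_v\|\prec\|A\|_F/\sqrt k,$$
and that all rows of $YW$, $Y^\top U$, $ZW$ and $Z^\top U$ have norm $\prec\|A\|_{2,\infty}$.

*Second moments.* Let $C=\sum_{v\in K}\mathbb E\,y_vy_v^\top$. For a standard Gaussian $w$, put $\zeta_q=\langle e_q,w\rangle$ and $\tilde w=(1,w)$. Then
$$C_{qq'}=\frac{n'}{|K|}\,\mathbb E\big[(\chi(\zeta_q)-1)(\chi(\zeta_{q'})-1)\langle a_q,\tilde w\rangle\langle a_{q'},\tilde w\rangle\big].$$
The diagonal entries are at most $V^{o(1)}(n/k)\|a_q\|^2$.

For $q\ne q'$, condition on $(\zeta_q,\zeta_{q'})$, whose correlation is at most $d^{-0.4}$ in absolute value. The product of the last two factors has a conditional mean that is a quadratic polynomial with coefficients $O(\|a_q\|\|a_{q'}\|)$. For $i\le2$, the Hermite expansion of $x^i(\chi(x)-1)$ has no terms of degree below $\ell-1$. Mehler's formula therefore gives
$$|C_{qq'}|\le V^{o(1)}(n/k)\,d^{-0.4(\ell-1)}\|a_q\|\|a_{q'}\|.$$
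Since $nd^{-0.4(\ell-1)}\le1$, we obtain
$$C\preceq V^{o(1)}(n/k)\operatorname{diag}(\|a_q\|^2).\tag{B.5}$$

*Concentration.* We use two consequences of the matrix Chernoff and Bernstein inequalities [13]. For independent vectors $t_v$ with $\|t_v\|\prec L'$,
$$\Big\|\sum t_vt_v^\top\Big\|\prec\Big\|\sum\mathbb E\,t_vt_v^\top\Big\|+L'^2,\qquad\Big\|\sum(t_v-\mathbb Et_v)\Big\|^2\prec\sum\mathbb E\|t_v\|^2+L'^2 .$$
They follow by truncating at $V^\varepsilon L'$. Truncation changes the means negligibly, because our vectors have second moments at most $V^{O(1)}L'^2$.

The first inequality and (B.5) give $\|Y-Z\|\prec L$. With the size bounds, this proves (B.3). Its scalar case, applied to $\|U^\top y_v\|$, gives
$$\|(Y-Z)^\top U\|_F^2\prec\operatorname{tr}(U^\top CU)+\|A\|_F^2/k\prec(d/k)\|A\|_F^2 .$$
Row $q$ of $YW$ is $|K|^{-1}\sum_{v\in K}\chi(\langle e_q,w_v\rangle)\langle a_q,\tilde w_v\rangle\tilde w_v$. Its mean is $a_q$, since $\chi-1$ is orthogonal to quadratics. Its summands have norm $\prec\sqrt d\,\|a_q\|/k$ and total second moment $\prec(d/k)\|a_q\|^2$. The second inequality now completes (B.4).

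The same construction and proof apply with rows and columns exchanged.

*Step 4: Moving a matrix onto $\Omega$.* Call $\Delta$ *local* if, for some fixed list of at most $J/2$ blocks, it is supported on their rows and columns and depends only on their vectors. We show that there is a matrix $Y$ supported on $\Omega$ with $\Gamma(Y)=\Gamma(\Delta)$ and
$$\|Y\|\prec|\Delta|_1\ \text{ for a given local }\Delta,\qquad\|Y\|\le V^2|\Delta|_2\ \text{ simultaneously for all }\Delta.\tag{B.6}$$

Let $\Delta$ be local, with $\Gamma(\Delta)=(A,B)$. Apply Step 3 to $A$ and an unused column block, and replace $\Delta$ by $\Delta-Y$. By (B.3), $\|Y\|+|Y|_1\prec|\Delta|_1$. The identity $A^\top U=W^\top B$ gives $\|Z^\top U\|_F=O(\|B\|_F)$. By (B.4), the new pair $(A',B')$ satisfies
$$\|A'\|_F\prec\eta\|A\|_F,\qquad\|B'\|_F\prec\|B\|_F+\eta\|A\|_F .$$
Next apply the exchanged step to $B'$ and an unused row block. Together, the two steps multiply $|\Delta|_2$ by a factor $\prec\eta$ and $|\Delta|_1$ by a factor $\prec1$. After $\lceil21/c\rceil\le J/2$ rounds, the sum $Y$ of the subtracted matrices satisfies
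$$\|Y\|\prec|\Delta|_1,\qquad|\Delta-Y|_2\le V^{-20}|\Delta|_2.\tag{B.7}$$

Each matrix unit $E$ is local, with $|E|_1\prec1$ and $|E|_2\le4$. Apply (B.7) to all matrix units and extend linearly. For every $\Delta$, this gives $Y$ supported on $\Omega$ with $\|Y\|\prec V\|\Delta\|_F$ and $|\Delta-Y|_2\le4V^{-19}\|\Delta\|_F$.

We may first replace $\Delta$ by $\Delta-\Pi\Delta$, which has the same image under $\Gamma$ and Frobenius norm at most $2|\Delta|_2$. Iterating and summing the geometric series proves the second bound of (B.6). Applying that bound to the remainder in (B.7) proves the first, since $|\Delta|_2\le\sqrt d\,|\Delta|_1$.

*Step 5: The certificate.* In (B.2), expand each $C_i^{-1/2}$ in powers of $C_i-I$ up to degree $\lceil21/c\rceil$. Then split $\mu_i$ and $C_i+\mu_i\mu_i^\top-I$ into their block contributions. This writes $M$ as the sum of:

- the constant term $M_0=\operatorname{diag}(0,I_r)$;
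- $O(1)$ monomials of norm $\prec\eta$, each depending on $O(1/c)$ blocks regardless of $J$;
- a remainder of norm at most $V^{-20}$.

Choose $J$ large enough that the pieces below are local. Let $U_i$ and $W_j$ be $U$ and $W$ restricted to blocks $i$ and $j$, with zeros elsewhere.

For a monomial $M'$, the piece $\Delta=U_iM'W_j^\top$ has $\|\Delta\|+|\Delta|_1\prec\eta$. By (B.6), some $Y$ supported on $\Omega$ has $\Gamma(Y)=\Gamma(\Delta)$ and $\|Y-\Delta\|\prec\eta$. The second bound of (B.6) gives the same conclusion for the remainder term.

The piece $Z=U_iM_0W_j^\top$ has the form used in the exchanged Step 3, with row block $i$ and $L\prec\sqrt{d/k}\le\eta$. That step gives $Y_0$ supported on $\Omega$ with $\|Z-Y_0\|+|Z-Y_0|_1\prec\eta$. The difference $Z-Y_0$ is local, so (B.6) corrects it with a matrix of norm $\prec\eta$.

Summing over the $O(1)$ pieces gives a matrix $Y$ supported on $\Omega$ with
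$$\Gamma(Y)=\Gamma(Z^\star),\qquad\|Y-Z^\star\|\le\tfrac12 .$$

*Step 6: Conclusion.* Write $H=\hat X-X^\circ$ as $H_0$ plus an additive matrix, where $|H_0|\le\nu$ entrywise on $\Omega$. The first columns of $U$ and $W$ are constant, so $\Pi H=\Pi H_0$. For the same reason, $Y$ has zero row and column sums, as $Z^\star$ does. Therefore
$$|\langle Y,H\rangle|=|\langle Y,H_0\rangle|\le2V^2\nu .$$
The sum of $Z^\star$ and the sign matrix of $\Pi H$ is a subgradient of the nuclear norm at $X^\circ$. Hence
$$\nu\ge\langle Z^\star,H\rangle+\|\Pi H\|_*=\langle Y,H\rangle+\langle Z^\star-Y,\Pi H\rangle+\|\Pi H\|_*\ge\tfrac12\|\Pi H\|_*-2V^2\nu ,$$
so $\|\Pi H\|_*\le6V^2\nu$.

Finally, for each matrix unit $E$, (B.6) gives $Y_E$ supported on $\Omega$ with $\Gamma(E-Y_E)=0$ and $\|Y_E\|\prec1$. Then
$$|\langle E,H_0\rangle|\le|\langle Y_E,H_0\rangle|+\|E-Y_E\|\,\|\Pi H\|_*\prec V^2\nu .$$
Thus $\|\hat X^\circ-X^\circ\|_F=\|H_0^\circ\|_F\le\|H_0\|_F\le V^4\nu$. ∎
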